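# Optimal unconditionally convergent scale splitting iteration methods for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-step scale splitting (DSS) method solves $(W+iT)x=b$, with $W$ and $T$ real symmetric positive definite, by two steps with reciprocal parameters. We ask how fast a cycle of such steps, undamped and with exact inner solves, can converge on a given spectral interval of $W^{-1}T$ if it must still converge for all $W$ and $T$. An explicit cycle is constructed whose convergence factor is the smallest that such a cycle of the same length can guarantee from the ratio of the endpoints alone. For each individual interval, the optimal asymptotic rate per solve is also determined. Reciprocal pairs of parameters reach this rate only when the endpoints are reciprocal. On long intervals lying on one side of $1$, they reach asymptotically half of it.

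**Keywords:** Complex linear system; Scale splitting; Unconditional convergence; Optimal parameters; Zolotarev problem

## 1. Introduction

We are concerned with the linear system

$$\mathscr Ax=b,\qquad \mathscr A=W+iT\in\mathbb C^{n\times n},\qquad x,b\in\mathbb C^n, \tag{1.1}$$

where $W$ and $T$ are real symmetric positive definite (SPD) matrices. Systems of this form come from structural dynamics and time-dependent PDEs, among other sources; see [1–3].

Many methods replace (1.1) by a sequence of real SPD systems. Bai et al. introduced the MHSS and PMHSS methods [2,3]. Hezari et al. [4] multiplied (1.1) by a complex number before splitting it. With the multiplier $1-i\alpha$, $\alpha>0$, this gives the *scale splitting step*

$$(W+\alpha T)x_{\rm new}=i(\alpha W-T)x_{\rm old}+(1-i\alpha)b. \tag{1.2}$$

Zheng et al. [1], and also Salkuyeh [5] under the name TSCSP, combined the steps with parameters $1/\alpha$ and $\alpha$.

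**Method 1.1** (*The DSS iteration method*). *Given $\alpha>0$ and $x_0\in\mathbb C^n$, compute for $k=0,1,2,\ldots$*

$$\begin{cases}(\alpha W+T)x_{k+\frac12}=i(W-\alpha T)x_k+(\alpha-i)b,\\ (W+\alpha T)x_{k+1}=i(\alpha W-T)x_{k+\frac12}+(1-i\alpha)b.\end{cases}$$

This method converges for all SPD matrices $W$ and $T$, so a poor estimate of the spectrum cannot make it diverge. Later variants with two parameters [6,7] are proved to converge only under additional conditions. The direct way to use more parameters safely is to run DSS with several values of $\alpha$, chosen as in the ADI method [8]. However, such a scheme treats the eigenvalues $\mu$ and $1/\mu$ of $W^{-1}T$ alike, even when only one of them can occur. This raises a question that we have not found in the literature: *is reciprocal pairing the fastest way to obtain unconditional convergence?*

We show that in general it is not, and we find the optimal rate. Throughout, the steps are those of (1.2), the inner systems are solved exactly, and cost is measured by the number of solves. Let $\mathrm{sp}(W^{-1}T)\subset[\mu_-,\mu_+]$ and $\chi=\mu_+/\mu_->1$. We construct an unconditionally convergent cycle of $2\ell$ steps with convergence factor at most $4\exp(-\ell\pi^2/\log 16\chi)$. For large $\chi$, the exponent is asymptotically twice the one that reciprocal pairs can guarantee from $\chi$. We prove that the guarantee of the new cycle is exactly optimal for every $\ell$. We then determine the best asymptotic rate for each individual interval.

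The tools come from classical approximation theory. The function $P/Q$ of Section 2 is, with optimal parameters, Zolotarev's extremal function for an interval and a half-line [9,10]; this pair of sets also occurs in rational Krylov methods [11]. Section 3 uses equilibrium measures in the manner of Gonchar [12], and Theorem 3.1 is an analogue of Bode's integral [13]. The new points are the construction of an unconditionally convergent cycle from this function and the solution of the constrained extremal problems.

Section 2 presents the new method, its convergence and its optimality. Section 3 determines the optimal rate for a given interval. Two examples are given in Section 4, and Section 5 contains concluding remarks.

## 2. The AMSS iteration method

A *cycle* of length $m$ performs the steps (1.2) with parameters $\alpha_1,\ldots,\alpha_m>0$ and is then repeated. Its iteration matrix is $\mathscr L=i^mR(W^{-1}T)$, where

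$$R(\mu)=\prod_{j=1}^m\frac{\alpha_j-\mu}{1+\alpha_j\mu},\qquad |R(\mu)R(-1/\mu)|=1. \tag{2.1}$$

Since $W^{-1}T$ is similar to an SPD matrix, $\rho(\mathscr L)$ is the maximum of $|R|$ on $\mathrm{sp}(W^{-1}T)\subset(0,\infty)$. Every $\mu>0$ is an eigenvalue for some pair $W,T$. Hence the cycle is *unconditionally convergent*, that is, convergent for all SPD matrices $W$ and $T$, if and only if $|R(\mu)|<1$ for all $\mu>0$. Letting $\mu\to0$ and $\mu\to\infty$, we obtain the necessary condition

$$\alpha_1\alpha_2\cdots\alpha_m=1. \tag{2.2}$$

Thus DSS is the only such cycle of length two. Appending a step with $\alpha=1$ preserves unconditional convergence and does not increase $|R|$ on $(0,\infty)$.

For $E=[\mu_-,\mu_+]$ with $0<\mu_-<\mu_+$, put

$$\rho_E=\max_{\mu\in E}|R(\mu)|,\qquad \chi=\frac{\mu_+}{\mu_-},\qquad f(\mu)=\mu+\frac1\mu,\qquad \kappa=\frac{\max_Ef}{\min_Ef}.$$

We call $-m^{-1}\log\rho_E$ the *rate* of the cycle on $E$.

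We need the solution of Zolotarev's problem [8–10]. For $c>1$, let

$$\delta_\ell(c)=\min_{p_1,\ldots,p_\ell>0}\ \max_{1\le x\le c}\ \Big|\prod_{j=1}^\ell\frac{p_j-x}{p_j+x}\Big| .$$

Let $\mathbf K$ be the complete elliptic integral of the first kind, and let $\lambda=\sqrt{1-c^{-2}}$. The minimum is attained at

$$p_j=c\,\mathrm{dn}\Big(\frac{(2j-1)\mathbf K(\lambda)}{2\ell};\lambda\Big)\in(1,c), \tag{2.3}$$

and the optimal product takes the values $\pm\delta_\ell(c)$ alternately at $\ell+1$ points of $[1,c]$. Moreover, by [10, Section 3],

$$e^{-\ell\Lambda(c)}\le\delta_\ell(c)\le2e^{-\ell\Lambda(c)},\qquad \Lambda(c)=\frac{\pi\mathbf K(1/c)}{\mathbf K(\lambda)}\ge\frac{\pi^2}{2\log4c}, \tag{2.4}$$

and $\Lambda(c)\sim\pi^2/(2\log c)$ as $c\to\infty$.

A cycle is called *paired* if it consists of $\ell$ reciprocal pairs $1/\alpha_j,\alpha_j$. As in [1], each pair contributes to $|R|$ the factor $|f(\alpha_j)-f(\mu)|/(f(\alpha_j)+f(\mu))$. Therefore the best paired cycle of length $2\ell$ has $\rho_E=\delta_\ell(\kappa)$, and the supremum of the rates of paired cycles is $\Lambda(\kappa)/2$. We have $\kappa\le\chi$, and $\kappa\to\chi$ as $\mu_+\to0$ with $\chi$ fixed. So the best factor that paired cycles can guarantee from $\chi$ is $\delta_\ell(\chi)$.

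We now choose the partners of the parameters jointly instead of one by one. Given $\alpha_1,\ldots,\alpha_\ell>0$, the function

$$\Theta(y)=2\sum_{j=1}^\ell\arctan\sqrt{y/\alpha_j},\qquad y\ge0,$$

increases from $0$ to $\ell\pi$. Define $\beta_1,\ldots,\beta_\ell>0$ by

$$\Theta(\beta_j)=\big(j-\tfrac12\big)\pi. \tag{2.5}$$

This leads to the following asymmetric multi-step scale splitting (AMSS) method.

**Method 2.1** (*The AMSS iteration method*). *Given $\alpha_1,\ldots,\alpha_\ell>0$ and $x_0\in\mathbb C^n$, find the $\beta_j$ from (2.5). For $k=0,1,2,\ldots$, set $z_0=x_k$, solve*

$$\begin{cases}(\beta_jW+T)z_{j-\frac12}=i(W-\beta_jT)z_{j-1}+(\beta_j-i)b,\\ (W+\alpha_jT)z_j=i(\alpha_jW-T)z_{j-\frac12}+(1-i\alpha_j)b\end{cases}$$

*for $j=1,\ldots,\ell$, and set $x_{k+1}=z_\ell$.*

This is the cycle of length $2\ell$ with parameters $1/\beta_j$ and $\alpha_j$. For $\ell=1$ we have $\beta_1=\alpha_1$, which gives DSS.

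**Theorem 2.1.** *Let $W$ and $T$ be SPD, and let $\alpha_1,\ldots,\alpha_\ell>0$ be arbitrary. Then the AMSS iteration matrix satisfies*

$$\rho(\mathscr L)=\max_{\mu\in\mathrm{sp}(W^{-1}T)}\frac{2|r(\mu)|}{1+r(\mu)^2}\,\big|\cos\Theta(1/\mu)\big|<1,\qquad r(\mu)=\prod_{j=1}^\ell\frac{\sqrt{\alpha_j}-\sqrt\mu}{\sqrt{\alpha_j}+\sqrt\mu}.$$

*In particular, the method is unconditionally convergent.*

**Proof.** Put $g(z)=\prod_j(\sqrt{\alpha_j}+z)$, and define polynomials of degree $\ell$ by

$$P(z^2)=g(z)g(-z),\qquad Q(z^2)=\tfrac12\big(g(z)^2+g(-z)^2\big).$$

Then $P(x)=\prod_j(\alpha_j-x)$ and $Q$ is monic. For $y\ge0$, the argument of $g(i\sqrt y)$ is $\Theta(y)/2$. Taking $z=\sqrt\mu$ and $z=i\sqrt y$ gives

$$\frac{P(\mu)}{Q(\mu)}=\frac{2r(\mu)}{1+r(\mu)^2},\qquad \frac{Q(-y)}{P(-y)}=\cos\Theta(y). \tag{2.6}$$

By (2.5), $Q(x)=\prod_j(x+\beta_j)$. Regrouping the factors in (2.1), we obtain

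$$R(\mu)=\prod_{j=1}^\ell\frac{\alpha_j-\mu}{\beta_j+\mu}\prod_{j=1}^\ell\frac{1-\beta_j\mu}{1+\alpha_j\mu}=(-1)^\ell\,\frac{P(\mu)}{Q(\mu)}\,\frac{Q(-1/\mu)}{P(-1/\mu)}.$$

The assertion follows from (2.6), because $|r(\mu)|<1$ for $\mu>0$. □

The function $r$ is an ADI factor in the variable $\sqrt\mu$, so $\chi$ is replaced by $\sqrt\chi$.

**Corollary 2.2.** *Let $\alpha_j=\mu_-p_j^2$, with $p_j$ given by (2.3) for $c=\sqrt\chi$. Then the AMSS method satisfies*

$$\rho_E\le\zeta_\ell(\chi):=\frac{2\delta_\ell(\sqrt\chi)}{1+\delta_\ell(\sqrt\chi)^2}\le4\exp\Big(-\frac{\ell\pi^2}{\log16\chi}\Big).$$

**Proof.** The substitution $x=\sqrt{\mu/\mu_-}$ gives $\max_E|r|=\delta_\ell(\sqrt\chi)$. Since $2r/(1+r^2)$ increases on $[-1,1]$, the result follows from Theorem 2.1 and (2.4). □

The next theorem shows that no unconditionally convergent cycle has a better guarantee in terms of $\chi$.

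**Theorem 2.3.** *Let $\chi>1$, $m\ge2$ and $\ell=\lfloor m/2\rfloor$. Then*

$$\sup_{\mu_->0}\ \inf\ \rho_{[\mu_-,\chi\mu_-]}=\zeta_\ell(\chi),$$

*where the infimum is over all unconditionally convergent cycles of length $m$, whose parameters may depend on the interval.*

**Proof.** Write $\zeta=\zeta_\ell(\chi)$. Corollary 2.2 gives the upper bound; if $m$ is odd, append a step with $\alpha=1$. Suppose that the supremum is less than some $\zeta'<\zeta$. Then for each $\varepsilon>0$ there is an unconditionally convergent cycle with $|R|\le\zeta'$ on $[\varepsilon,\chi\varepsilon]$. By (2.1), it satisfies $|R|\ge1$ on the negative axis.

We first let $\varepsilon\to0$. Put $u_j=\varepsilon/\alpha_j$ and $v_j=\varepsilon\alpha_j$. By (2.2),

$$R(\varepsilon x)=c_\varepsilon\frac{p_\varepsilon(x)}{q_\varepsilon(x)},\qquad p_\varepsilon(x)=\prod_{j=1}^m\frac{1-u_jx}{1+u_j},\qquad q_\varepsilon(x)=\prod_{j=1}^m\frac{1+v_jx}{1+v_j},$$

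with $c_\varepsilon>0$. Along a subsequence, all $u_j$ and $v_j$ converge in $[0,\infty]$. Since $u_jv_j=\varepsilon^2$, at least one of the two limits is zero for each $j$. Hence $p_\varepsilon\to p_0$ and $q_\varepsilon\to q_0$, where $p_0$ and $q_0$ are nonzero polynomials with $\deg p_0+\deg q_0\le m$.

Evaluating at one positive and one negative point where $p_0q_0\ne0$ shows that $c_\varepsilon$ stays bounded away from $0$ and $\infty$. We may therefore assume $c_\varepsilon\to c_0>0$. The function $H=c_0p_0/q_0$ satisfies

$$|H|\le1\ \text{on }[0,\infty),\qquad |H|\ge1\ \text{on }(-\infty,0],\qquad |H|\le\zeta'\ \text{on }[1,\chi].$$

Letting $x\to\pm\infty$ gives $\deg p_0=\deg q_0\le\ell$. Choose $\eta>0$ with $(1+\eta)\zeta'<\zeta$, and write $(1+\eta)H=p/q$ in lowest terms. Then $q$ has no zero in $[1,\chi]$, and $p$ has no zero in $(-\infty,0]$.

Now take $P$ and $Q$ from Corollary 2.2 for $E=[1,\chi]$. The polynomial

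$$\Delta=Pq-pQ=Qq\Big(\frac PQ-\frac pq\Big)=Pp\Big(\frac qp-\frac QP\Big)$$

has degree at most $2\ell$. By (2.6), $P/Q$ equals $\pm\zeta$ alternately at points $x_0<\cdots<x_\ell$ of $[1,\chi]$, where $|p/q|<\zeta$. So $\Delta$ alternates in sign at these points, and $\Delta(x_0)$ has the sign of $P(x_0)q(x_0)$.

On $(-\infty,0]$ we have $P>0$ and $|q/p|\le1/(1+\eta)$. Define $y_j$ by $\Theta(y_j)=j\pi$ for $0\le j<\ell$, and take $y_\ell$ sufficiently large. By (2.6), $\Delta$ alternates in sign at $-y_\ell<\cdots<-y_0=0$, and $\Delta(0)$ has the sign of $-p(0)$.

These arguments remain valid if $p$ is replaced by $-p$, so we may assume $\Delta(0)\Delta(x_0)<0$. Then $\Delta$ changes sign at least $2\ell+1$ times, which is impossible. □

## 3. The optimal convergence rate for a given interval

Theorem 2.3 concerns the least favourable position of $E$. In this section $E$ is fixed. Put $t=\log\mu$ and $s_j=\log\alpha_j$. Then

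$$u(t):=-\log|R(e^t)|=\sum_{j=1}^mG(t,s_j),\qquad G(t,s)=\log\frac{\cosh\frac{t+s}2}{\big|\sinh\frac{t-s}2\big|}.$$

The kernel $G$ is symmetric, and

$$G(t,s)=\frac{|t+s|-|t-s|}2+\log\big(1+e^{-|t+s|}\big)-\log\big(1-e^{-|t-s|}\big). \tag{3.1}$$

The first term has modulus $\min\{|t|,|s|\}$ and equals $\pm s$ for $\pm t\ge|s|$. The other two terms are positive. We shall also use

$$\frac{\partial G}{\partial t}=\frac{\cosh s}{\sinh s-\sinh t},\qquad G(t,s)+G(t,-s)=\log\coth\frac{|t-s|}2+\log\coth\frac{|t+s|}2. \tag{3.2}$$

We begin with a conservation law.

**Theorem 3.1.** *Every unconditionally convergent cycle of length $m$ satisfies*

$$\int_0^\infty\log\frac1{|R(\mu)|}\,\frac{d\mu}\mu=\frac{m\pi^2}2.$$

*Consequently, its rate on $E$ is at most $\pi^2/(2\log\chi)$.*

**Proof.** By (2.2), $\sum_js_j=0$. Hence the first terms of (3.1) add up to an odd function of $t$ with compact support, whose integral is zero. The other two terms have integrals $\pi^2/6$ and $\pi^2/3$ for each $j$. The bound on the rate follows because $u>0$ everywhere and $u\ge-\log\rho_E$ on an interval of length $\log\chi$. □

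A paired cycle has an even function $u$, so it spends half of this fixed amount on each side of $\mu=1$. This explains its loss.

We next define the number $\Gamma(E)$ that will be the optimal rate. If $\mu_-\mu_+=1$, put $\Gamma(E)=\Lambda(\kappa)/2$. Replacing all parameters by their reciprocals replaces $|R(\mu)|$ by $|R(1/\mu)|$, so for $\mu_-\mu_+>1$ we put $\Gamma(E)=\Gamma([1/\mu_+,1/\mu_-])$.

It remains to treat $\mu_-\mu_+<1$. Let $t_1=\log\mu_-$ and $t_2=\log\mu_+$. For $t_3>t_2$, put $w_j=\sinh t_j$ and

$$h(t)=\sqrt{\frac{|\sinh t-w_3|}{|\sinh t-w_1|\,|\sinh t-w_2|}},\qquad J=[t_1,t_2]\cup[t_3,\infty).$$

Choose $t_3$ so that

$$\int_{-\infty}^{t_1}h\,dt=\int_{t_2}^{t_3}h\,dt, \tag{3.3}$$

and define

$$\Gamma(E)=\pi\int_{-\infty}^{t_1}h\,dt\Big/\int_Jh\,dt. \tag{3.4}$$

Equation (3.3) has exactly one solution. To see this, divide it by $\sqrt{w_3-w_2}$ and let $w_3$ increase from $w_2$ to $\infty$. The left side decreases strictly from $\infty$ to $I_1$, and the right side increases from $0$ to $I_2$, where

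$$I_j=\int_0^\infty\frac{dy}{\sqrt{y\,(y+w_2-w_1)\,\big(1+(w_j+(-1)^jy)^2\big)}}.$$

Since $w_1+w_2<0$, we have $(w_1-y)^2>(w_2+y)^2$ for $y>0$, and so $I_1<I_2$.

**Lemma 3.2.** *Let $\mu_-\mu_+<1$. For $c\in(w_2,w_3]$, put*

$$h_c(t)=(c-\sinh t)\prod_{j=1}^3|\sinh t-w_j|^{-1/2},$$

*and let $\nu_c$ be the measure on $J$ with density $|h_c|/\pi$. Then $U_c(t)=\int G(t,s)\,d\nu_c(s)$ is continuous and has finite limits $U_c(-\infty)=-U_c(+\infty)$. Moreover, $U_c'=h_c$ on $(-\infty,t_1)$, $U_c'=-h_c$ on $(t_2,t_3)$, and $U_c'=0$ in the interior of $J$.*

**Proof.** The density has at most inverse square root singularities at $t_1,t_2,t_3$, and it is $O(e^{-s/2})$ at infinity. By (3.1), $U_c$ is therefore continuous and $U_c(\pm\infty)=\pm\int s\,d\nu_c(s)$.

With principal square roots, the function

$$F(z)=\frac{c-z}{\sqrt{w_1-z}\,\sqrt{w_2-z}\,\sqrt{w_3-z}}$$

is analytic off $\sinh J$ and is $O(|z|^{-1/2})$ at infinity. Its boundary value from above at $z=\sinh t$ is $h_c(t)$ for $t<t_1$, is $-h_c(t)$ for $t_2<t<t_3$, and is $i|h_c(t)|$ in the interior of $J$. Cauchy's formula gives

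$$F(z)=\int_J\frac{\cosh s}{\sinh s-z}\,d\nu_c(s).$$

Away from the three endpoints the density is smooth, so $U_c'(t)$ is the principal value integral of $\partial G/\partial t$. By (3.2) and the Plemelj formula, $U_c'(t)=\operatorname{Re}F(\sinh t+i0)$. □

**Theorem 3.3.** *Let $E=[\mu_-,\mu_+]$ with $0<\mu_-<\mu_+$, and let $\Gamma=\Gamma(E)$.*

*(i) Every unconditionally convergent cycle of length $m$ satisfies $\rho_E\ge e^{-m\Gamma}$.*

*(ii) There is a constant $C=C(E)$ such that, for every $m\ge2$, some unconditionally convergent cycle of length $m$ satisfies $\rho_E\le e^{-m\Gamma+C\log^2m}$.*

*Thus $\Gamma(E)$ is the supremum of the rates on $E$ of all unconditionally convergent cycles.*

**Proof.** Suppose first that $\mu_-\mu_+=1$. Appending to any cycle the reciprocals of its parameters gives a paired cycle with factor $|R(\mu)R(1/\mu)|\le\rho_E^2$ on $E$. Hence $\rho_E^2\ge\delta_m(\kappa)$, and (i) follows from (2.4). The best paired cycles give (ii). From now on we may assume $\mu_-\mu_+<1$.

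*Two measures.* Take $c=w_3$ in Lemma 3.2, so that $|h_c|=h$. By (3.3), $U_c$ rises on $(-\infty,t_1)$ by the same amount as it falls on $(t_2,t_3)$, and it is constant elsewhere. Its limits at $\pm\infty$ are thus both equal and opposite, so they vanish. Normalize $\nu_c$ to a probability measure $\nu$, and put $U(t)=\int G(t,s)\,d\nu(s)$. By (3.4),

$$U\ge0\ \text{on }\mathbb R,\qquad U=\Gamma\ \text{on }[t_1,t_2],\qquad U=0\ \text{on }[t_3,\infty). \tag{3.5}$$

Next choose $c$ with $\int_{t_2}^{t_3}h_c\,dt=0$. This $c$ is a weighted mean of $\sinh t$, so it lies in $(w_2,w_3)$. Let $\sigma$ be the multiple of $\nu_c$ with $\sigma([t_1,t_2])=1$, and put $V(t)=\int G(t,s)\,d\sigma(s)$. By Lemma 3.2, $V$ increases on $(-\infty,t_1)$. On $(t_2,t_3)$ it first decreases and then returns to its initial value. Hence $V$ equals a constant $M$ on $J$, and $V\le M$ everywhere.

Since $G(t,s)\ge-|s|$, Fubini's theorem applies. Together with (3.5) and the symmetry of $G$, it gives

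$$M=\int V\,d\nu=\int U\,d\sigma=\Gamma .$$

*Proof of (i).* For arbitrary positive parameters we now have

$$\log\frac1{\rho_E}+\int_{[t_3,\infty)}u\,d\sigma\le\int u\,d\sigma=\sum_{j=1}^mV(s_j)\le m\Gamma. \tag{3.6}$$

If the cycle is unconditionally convergent, then $u>0$, and (i) follows.

*Proof of (ii).* We discretize $\nu$ and then restore unconditional convergence with a few extra steps. For large $N$, choose $s_1,\ldots,s_N\in J$ with $\nu((-\infty,s_j])=(j-\frac12)/N$. The exponential decay of the density gives $\max_j|s_j|=O(\log N)$.

By (3.1), $e^{G(t,s)}\le2e^{|s|}(1+|t-s|^{-1})$. The bounds on the density then give $\sup_t\int e^{G(t,s)/8}\,d\nu(s)<\infty$. Also, $(G-D)_+\le8e^{(G-D)/8}$ for every $D$. We can therefore take $D=C_0\log N\ge1$, with $C_0$ depending only on $E$, such that

$$|t_1|,\ |t_2|,\ |s_j|\le D,\qquad \int(G(t,s)-D)_+\,d\nu(s)\le\frac1N\quad\text{for all }t.$$

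Let $G_D=\max\{-D,\min\{G,D\}\}$. By (3.2) and symmetry, $G(t,\cdot)$ increases on $(-\infty,t)$ and decreases on $(t,\infty)$. So $G_D(t,\cdot)$ has total variation at most $4D$. The points $(j-\frac12)/N$ have star discrepancy $1/(2N)$, and $G(t,s_j)\ge-D$. Koksma's inequality [14] thus yields

$$\sum_{j=1}^NG(t,s_j)\ge\sum_{j=1}^NG_D(t,s_j)\ge N\int G_D(t,s)\,d\nu(s)-2D\ge NU(t)-3D.$$

Letting $t\to\pm\infty$ shows that $|\sum_js_j|\le3D$. Add the point $s_0=-\sum_{j=1}^Ns_j$. Since $G(t,s_0)\ge-3D$, we have

$$\sum_{j=0}^NG(t,s_j)\ge NU(t)-6D\qquad\text{for all }t. \tag{3.7}$$

For $|t|\ge3D$ the left side is positive, because the first terms of (3.1) cancel.

Finally, add the pairs of points $\pm j$ for $j=0,1,\ldots,\lceil3D\rceil$, each pair $\lceil6D\rceil$ times. By (3.2), every pair makes a positive contribution to $u$. For each $|t|\le3D$, one of these pairs contributes at least $\log\coth\frac14>1$. The added pairs therefore contribute more than $6D$ on $[-3D,3D]$.

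By (3.5) and (3.7), the resulting cycle has $u>0$ on $\mathbb R$ and $u\ge N\Gamma$ on $[t_1,t_2]$. Its length is $N+O(\log^2N)$. For a given large $m$, take $N=m-O(\log^2m)$ and fill the remaining places with steps $\alpha=1$. Small values of $m$ are covered by enlarging $C$. □

**Remark.** Nonperiodic parameters do not give a better asymptotic rate. Suppose that a fixed infinite sequence $\alpha_1,\alpha_2,\ldots$ gives convergence for all SPD matrices $W$ and $T$. Let $u_m$ correspond to its first $m$ steps. Then $u_m(t)/m\ge-|t|$ and $\liminf u_m(t)/m\ge0$ for every $t$. For $\mu_-\mu_+<1$, Fatou's lemma and (3.6) show that the upper limit of the rates is at most $\Gamma(E)$. The case $\mu_-\mu_+>1$ is symmetric, and for $\mu_-\mu_+=1$ the proof of (i) applies to arbitrary parameters.

We can now answer the question of the introduction. Recall that $\Lambda(\kappa)/2$ is the supremum of the rates of paired cycles.

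**Corollary 3.4.** *For every interval $E$ as in Theorem 3.3,*

$$\frac{\pi^2}{2\log16\chi}\le\Gamma(E)\le\frac{\pi^2}{2\log\chi},\qquad 1\le\frac{\Gamma(E)}{\Lambda(\kappa)/2}\le2.$$

*The last quotient equals $1$ if and only if $\mu_-\mu_+=1$. It tends to $2$ as $\chi\to\infty$ through intervals with $\mu_+\le1$ or $\mu_-\ge1$.*

**Proof.** The first two bounds follow from Corollary 2.2 and Theorems 3.1 and 3.3. Paired cycles are unconditionally convergent, so $\Gamma\ge\Lambda(\kappa)/2$. Appending the reciprocal parameters to an unconditionally convergent cycle of length $m$ does not increase $\rho_E$. Hence $\rho_E\ge\delta_m(\kappa)$, and $\Gamma\le\Lambda(\kappa)$.

Let $\mu_-\mu_+<1$. By (2.3), the best paired cycles have $|s_j|\le|t_1|$. By (3.2), they satisfy $u\ge c_1m$ on $[t_3,t_3+1]$, with $c_1>0$ independent of $m$. Then (3.6) gives $\Lambda(\kappa)/2\le\Gamma-c_1\sigma([t_3,t_3+1])<\Gamma$. The case $\mu_-\mu_+>1$ is symmetric.

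Finally, if $\mu_+\le1$ or $\mu_-\ge1$, then $\chi/2\le\kappa\le\chi$. Thus $\Lambda(\kappa)/2\sim\pi^2/(4\log\chi)$, whereas $\Gamma\sim\pi^2/(2\log\chi)$. □

## 4. Numerical examples

The values in this section are evaluations of explicit formulas, not measured iteration counts.

**Example 1.** Table 1 compares the error reduction that $2\ell$ solves can guarantee for all intervals with a given ratio $\chi$. The three rows correspond to $\delta_1(\chi)^\ell$, $\delta_\ell(\chi)$ and $\zeta_\ell(\chi)$. They are obtained from the identities [8]

$$\delta_1(c)=\frac{\sqrt c-1}{\sqrt c+1},\qquad \delta_{2\ell}(c)=\delta_\ell\Big(\frac{1+c}{2\sqrt c}\Big).$$

**Table 1.** Guaranteed convergence factors for $2\ell$ solves.

| $\chi$ | Method | $\ell=1$ | $\ell=2$ | $\ell=4$ | $\ell=8$ | $\ell=16$ |
|---|---|---|---|---|---|---|
| $10^2$ | DSS, optimal $\alpha$ | 0.818 | 0.669 | 0.448 | 0.201 | 4.03e−2 |
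| | Best paired cycle | 0.818 | 0.384 | 7.42e−2 | 2.75e−3 | 3.78e−6 |
| | AMSS | 0.818 | 0.270 | 1.89e−2 | 8.93e−5 | 2.00e−9 |
| $10^4$ | DSS, optimal $\alpha$ | 0.980 | 0.961 | 0.923 | 0.852 | 0.726 |
| | Best paired cycle | 0.980 | 0.752 | 0.310 | 4.82e−2 | 1.16e−3 |
| | AMSS | 0.980 | 0.669 | 0.148 | 5.50e−3 | 7.56e−6 |

The table refers to the worst position of the interval. For a particular interval, such as one with $\mu_-\mu_+=1$, the paired cycle may be the better choice.

**Example 2** (*See* [1,2]). Let $W=K+\frac{3-\sqrt3}\tau I$ and $T=K+\frac{3+\sqrt3}\tau I$, where $K$ is the discrete negative Laplacian and $\tau>0$. For every mesh size and time step, the spectrum lies in $E=[1,2+\sqrt3]$, for which $\kappa=2$. The optimal DSS factor per solve on $E$ is $\sqrt2-1\approx0.414$. No paired cycle of any length has a factor per solve below $e^{-\Lambda(2)/2}\approx0.293$.

The five-step cycle

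$$(\alpha_1,\ldots,\alpha_5)=\Big(1,\ \frac32,\ \frac73,\ \frac72,\ \frac4{49}\Big)$$

does better. To check unconditional convergence, we may omit $\alpha_1$. Let $e_j$ be the elementary symmetric functions of the other four parameters, so that $e_4=1$. Put $p=\prod_{j\ge2}(\alpha_j-\mu)$, $q=\prod_{j\ge2}(1+\alpha_j\mu)$ and $y=\mu-1/\mu$. Then

$$q-p=(e_1+e_3)(\mu+\mu^3),\qquad q+p=\mu^2\big(2y^2+(e_3-e_1)y+2e_2+4\big).$$

Both are positive for $\mu>0$, since $0<e_3-e_1<7$ and $e_2>17$.

To bound $\rho_E$, note that the $j$th factor of $|R|$ is $|\tan(\arctan\mu-\arctan\alpha_j)|$. Also, $\tan a\tan a'\le\tan^2\frac{a+a'}2$ for $a,a'\ge0$ with $a+a'<\pi/2$. Apply this to the two parameters enclosing $\mu$, and for $\mu\le\frac73$ also to $\alpha_4$ and $\alpha_5$. Bound the remaining factors at the endpoints. On $[1,\frac32]$, $[\frac32,\frac73]$ and $[\frac73,\frac72]$, this bounds $|R|$ by

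$$\Big(\frac1{10}\Big)^2\cdot\frac25\cdot0.48,\qquad \Big(\frac5{54}\Big)^2\cdot\frac25\cdot0.48,\qquad \Big(\frac7{110}\Big)^2\cdot\frac59\cdot\frac8{25}\cdot\frac{335}{126},$$

respectively. On $[\frac72,2+\sqrt3]$, the function $|R|$ increases to a value below $0.0014$. Hence $\rho_E\le0.00192$, and the factor per solve is below $0.287$.

## 5. Concluding remarks

Reciprocal parameters are necessary for unconditional convergence in a cycle of two steps, but they are generally not optimal in long cycles. The AMSS method contains DSS, converges for all SPD matrices $W$ and $T$, and has the best possible guarantee in terms of $\chi$ among unconditionally convergent cycles of its length. For a fixed interval, the best asymptotic rate is $\Gamma(E)$, which can be up to twice that of reciprocal pairs.

The optimality statements apply to the steps (1.2) with exact solves. They are not lower bounds for damped, Krylov-accelerated or PMHSS-type iterations, some of which have convergence bounds independent of $\chi$. A long cycle also involves many different coefficient matrices, and we have not counted the cost of factorizing them. The effect of inexact inner solves, and the ordering of the steps in finite precision, remain to be studied.
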